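# Entailment in Probability at Fixed Thresholds: The Uniform Prior and Weighted Model Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Bamber's entailment in probability asks whether a conclusion is likely to hold when a probability function is drawn uniformly from those satisfying the premises, in the limit as the premises' thresholds go to zero. Here the thresholds are fixed rational numbers. With $r$ primitive propositions, the probability of the conclusion is then a ratio of volumes in up to $2^r-1$ dimensions. It is shown that this probability can be estimated with relative error $\eta$, in randomized time polynomial in the input length and $1/\eta$, given high-precision weighted model counting for the input formulas. No oracle is needed when the premises and conclusion together have bounded treewidth, and a #SAT oracle always suffices without randomness. Conversely, such estimates yield the weighted model counts, provided that linear conclusions and unused primitive propositions are allowed. For two premises with any fixed threshold in $(0,1/2)$, it is PP-hard to tell whether a conclusion of System-$Z^+$ is probably true or probably reversed. For a fixed number of premises, at least two, the thresholds must be of order $2^{-r}$ or smaller before all conclusions of System-$Z^+$ are guaranteed to be reliable, and this order suffices.

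## 1 INTRODUCTION

### 1.1 FIXED THRESHOLDS

A rule base typically holds statements such as *At least 99 of every 100 parcels sent by air arrive within a week.* Few useful conclusions follow from such generalizations with certainty. Bamber (1996) proposed asking for less: draw a probability function uniformly from those that satisfy the premises, and accept a conclusion if it is unlikely to be false. He analyzed this proposal in the limit where the thresholds on the exception rates go to zero. The resulting relation, *entailment in probability*, turned out to be essentially System-$Z^+$ (Goldszmidt & Pearl, 1991).

Does the limit describe what happens at a threshold such as $0.01$? Consider twenty primitive properties $a_1,\dots,a_{20}$ and the statements:

(i) At least 99 of every 100 objects have property $a_1$.

(ii) Nearly all objects having property $\neg a_1\vee(a_1\wedge\dots\wedge a_{20})$ have property $a_1$.

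System-$Z^+$ infers (ii) from (i). Yet a typical model of (i) gives $\neg a_1$ a probability near $10^{-2}$ and gives the long conjunction a probability of order $10^{-6}$. So (ii) is very probably false. To apply Bamber's criterion to an actual rule base, one must evaluate it at the actual thresholds.

### 1.2 THE DIFFICULTY

The probability that a conclusion holds is a ratio of volumes of polytopes with one coordinate for each of the $2^r$ atoms. General volume algorithms take time polynomial in the dimension, and hence exponential in $r$. Merging atoms that no premise distinguishes is of little help, since a simple chain of rules distinguishes exponentially many atoms.

It will be shown that the exponential dimension can be eliminated. Integrating over all probability functions on the atoms is no harder than computing weighted sums over the atoms themselves.

## 2 SYNTAX AND SEMANTICS

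Let $\Omega$ be the set of $2^r$ atoms of a propositional language, and let $t$ be the tautology. A *model* is a probability function $\pi$ on $\Omega$. As in Bamber (1996), $\pi(\beta|\alpha)=1$ when $\pi(\alpha)=0$. Rational numbers are written in binary, and $\log$ is the natural logarithm.

**Definition 1** *A* feature list *is a list $\Phi=(\varphi_1,\dots,\varphi_n)$ of formulas that contains $t$ and every primitive proposition. Let $\varphi(\omega)\in\{0,1\}^n$ be the vector of their truth values at the atom $\omega$, and let*
$$\pi(\Phi)=\sum_\omega\pi(\omega)\varphi(\omega).$$
*A* constraint *over $\Phi$ is a vector $c\in\mathbb Q^n$. A model satisfies $c$ if $\langle c,\pi(\Phi)\rangle\le0$.*

Since $\pi(t)=1$, every rational linear inequality among the probabilities of the features is a constraint. The main example is the generalization $\alpha\Rightarrow_\varepsilon\beta$, which says that
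$$\pi(\alpha\wedge\neg\beta)\le\varepsilon\,\pi(\alpha),$$
or equivalently $\pi(\beta|\alpha)\ge1-\varepsilon$. It needs the features $\alpha$ and $\alpha\wedge\neg\beta$. Bamber's $\alpha\Rightarrow^k\beta$, under the parameters $(\psi,\delta)$, is the case $\varepsilon=\psi\delta^k$.

**Definition 2** *Let $\mathcal A=\{c_1,\dots,c_m\}$ be a set of constraints, called premises, and let $\mathcal M(\mathcal A)$ be the polytope of their models. If it is not empty, let $\Pi$ be uniformly distributed on it, relative to its affine hull. The* trustworthiness *of a conclusion $c$ is the probability that $\Pi$ satisfies $c$. Its* risk *is one minus its trustworthiness.*

These probabilities can be doubly exponentially small, so they will be reported by their logarithms. An *$\eta$-estimate* of a number $X>0$ is a rational number within $\eta$ of $\log X$. An $\eta$-estimate of $0$ is the statement that the number is zero.

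### 2.1 GOALS

The first goal is a procedure for estimating trustworthiness and risk, with no assumption about the size of the thresholds or the dimension of $\mathcal M(\mathcal A)$. The second is to show that the counting used by this procedure cannot be avoided. The third is to determine when System-$Z^+$ may safely be used in its place.

## 3 ESTIMATION BY COUNTING

**Definition 3** *A* counting oracle *for $\Phi$ receives weights $\theta\in\mathbb Q^n$, a conjunction $\chi$ of features and negated features, and an integer $B$ in unary. It reports whether $\chi$ is satisfiable and, if so, returns*
$$\log\sum_{\omega\models\chi}\exp\langle\theta,\varphi(\omega)\rangle$$
*with error at most $2^{-B}$.*

This is weighted model counting, the basic operation of inference in Markov networks. The *treewidth* of $\Phi$ is that of the graph joining two primitive propositions whenever they occur in the same feature.

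**Proposition 4** *A counting oracle can be implemented in polynomial time* **(a)** *for every $\Phi$, using a #SAT oracle, and* **(b)** *for $\Phi$ of bounded treewidth, using no oracle.*

*Proof.* (a) Find the largest exponent by binary search with satisfiability tests, and subtract it from all exponents. Round each term to $B+r+3$ binary places. After scaling, the sum is a #P function.

(b) Perform variable elimination on tables of logarithms. Addition of tables adds their errors. Elimination of a variable by a log-sum-exp does not increase the largest error. So polynomially many binary places suffice. ∎

Throughout, $s$ denotes the length of the input, which includes $\Phi$. The main result follows.

**Theorem 5** *Let premises $\mathcal A$ and a conclusion $c$ over $\Phi$ be given, with a rational $\eta\in(0,1)$. In time polynomial in $s$ and $1/\eta$, one can decide whether $\mathcal M(\mathcal A)$ is empty and, if it is not, find $\eta$-estimates of the trustworthiness and the risk of $c$. This can be done*

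**(a)** *with a counting oracle for $\Phi$, by a randomized procedure that succeeds with probability at least $3/4$;*

**(b)** *with a #SAT oracle, by a deterministic procedure.*

**Corollary 6** *If $\Phi$ has bounded treewidth, these estimates can be found in randomized polynomial time with no oracle.*

Why should this be possible? The random model $\Pi$ can be represented by independent exponential variables, one for each atom, conditioned on a few linear equations. Polynomially many atoms may have enough influence that they must be retained individually. The combined effect of all the others is Gaussian, so accurately that it remains so under the conditioning. Section 4 supplies the probability estimates, and Section 5 gives the procedure.

## 4 LOG-CONCAVE DENSITIES

**Notation 7** *If $F$ is a linear map from one Euclidean space onto another and $h\ge0$, let*
$$F_*h(b)=\det(FF^{\mathsf T})^{-1/2}\int_{Fx=b}h .$$

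If $h$ is the density of $X$, then $F_*h$ is the density of $FX$, specified at every point. By Tonelli's theorem, $(F'F)_*h=F'_*F_*h$ everywhere.

Three known facts will be used. The first is due to Prékopa (1973). The others are in Lovász and Vempala (2007, Section 5).

**(F1)** If $h$ is log-concave, so is $F_*h$.

**(F2)** A log-concave density on $\mathbb R^k$ with mean $0$ and covariance $I$ is at least $2^{-8k}$ on the ball of radius $1/10$ about the origin.

**(F3)** A real log-concave variable $X$ with mean $0$ and variance $1$ satisfies $\Pr[|X|\ge u]\le e^{1-u}$.

### 4.1 CONDITIONING NEAR THE MEAN

**Lemma 8** *There is an absolute constant $C_0$ with the following property. Let $X$ have a log-concave density $h$, and let $F$ be a linear map onto a space of dimension $k\ge1$. Let $FX$ have mean $\mu$ and covariance $\Sigma$, and suppose that $|\Sigma^{-1/2}(b-\mu)|\le1/20$. Let $X_b$ have density proportional to $h$ on $\{Fx=b\}$. If $\ell$ is a linear functional and $\ell(X)$ has variance $\sigma^2$, then for all $u>0$,*
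$$\Pr\big[\,|\ell(X_b)-E\ell(X)|>u\sigma\,\big]\le\exp(C_0k^2-u).$$

*Proof.* After a change of coordinates, $EX=0$, $\Sigma=I$ and $|b|\le1/20$. By (F1) and (F2), $F_*h(b)>0$, so $X_b$ is well defined. Write
$$\ell(x)=\langle a,Fx\rangle+\sigma'\ell'(x),\qquad |a|^2+\sigma'^2=\sigma^2,$$
where either $\sigma'=0$, or $\ell'(X)$ has variance one and is uncorrelated with $FX$. The first term contributes at most $\sigma/20$ to $|\ell(X_b)|$. It therefore suffices to bound the tails of $\ell'(X_b)$.

The density $f=(F,\ell')_*h$ is log-concave with mean $0$ and covariance $I$. The density of $\ell'(X_b)$ is proportional to $f(b,\cdot)$. Put $a_0=2^{-8(k+1)}$. By (F2),
$$\int f(b,u)\,du\ge a_0/10. \tag{1}$$
For any $u$, log-concavity and (F2) give $f\ge(a_0f(b,u))^{1/2}$ on the ball of radius $1/20$ about $(b,u)/2$. This ball has volume $e^{-O(k^2)}$. By (F3), its probability is at most $e^{2-|u|/2}$. Hence
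$$f(b,u)\le\exp(O(k^2)-|u|).$$
Integrating this bound and using Eq. 1 proves the lemma. ∎

### 4.2 A GAUSSIAN APPROXIMATION

Conditioning on an event of probability zero can destroy an approximation in total variation. What is needed is a bound on the *ratio* of two densities. Below, the $G_j$ are independent exponential variables with mean one.

**Lemma 9** *Let $R\ge50k$. Let finitely many vectors $u_j\in\mathbb R^k$ satisfy $\sum_ju_ju_j^{\mathsf T}=I$ and $|u_j|\le R^{-4}$. Let $f$ be the log-concave density of $Z=\sum_j(G_j-1)u_j$. Then, whenever $|z|\le R$,*
$$\big|(2\pi)^{k/2}e^{|z|^2/2}f(z)-1\big|\le25k/R .$$

*Proof.* Put $\tau=R^{-4}$ and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors. The cumulant generating function of $Z$ is
$$\kappa(\theta)=\sum_j\big[-\log(1-\langle\theta,u_j\rangle)-\langle\theta,u_j\rangle\big].$$
If $|\theta|\tau\le1/2$, Taylor's theorem gives
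$$\big|\kappa(\theta)-\tfrac12\langle\theta,\theta\rangle\big|\le\sum_j|\langle\theta,u_j\rangle|^3\le\tau|\theta|^3. \tag{2}$$
Fourier inversion of $x\mapsto e^{\langle z,x\rangle}f(x)$ gives
$$e^{|z|^2/2}f(z)=(2\pi)^{-k}\int A(\xi)\,d\xi,$$
where
$$A(\xi)=\exp\big(\kappa(z+i\xi)-i\langle\xi,z\rangle-|z|^2/2\big).$$
The bounds below show that $A$ is integrable.

For $|\xi|\le R$, Eq. 2 yields
$$|A(\xi)-e^{-|\xi|^2/2}|\le(4/R)\,e^{-|\xi|^2/2}.$$
For every $\xi$,
$$|A(\xi)|=e^{\kappa(z)-|z|^2/2}\prod_j\Big(1+\frac{\langle\xi,u_j\rangle^2}{(1-\langle z,u_j\rangle)^2}\Big)^{-1/2}\le2\prod_j\Big(1+\frac{\langle\xi,u_j\rangle^2}{4}\Big)^{-1/2}.$$
The numbers $\langle\xi,u_j\rangle^2$ are at most $\tau^2|\xi|^2$ and sum to $|\xi|^2$. Concavity of the logarithm, together with $1/(2\tau^2)\ge k$, gives
$$|A(\xi)|\le2\Big(1+\frac{\tau^2|\xi|^2}{4}\Big)^{-1/(2\tau^2)}\le2\Big(1+\frac{|\xi|^2}{8k}\Big)^{-k}\le2\Big(\frac{8k}{|\xi|^2}\Big)^k .$$
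Also $e^{-|\xi|^2/2}\le(8k/|\xi|^2)^k$. The integral of $(8k/|\xi|^2)^k$ over $|\xi|>R$ is at most $(16k/R)^k\le16k/R$. Thus
$$\Big|\int A-(2\pi)^{k/2}\Big|\le\frac4R(2\pi)^{k/2}+\frac{48k}{R}.$$
This proves the estimate for the continuous version of the density. That version is consequently positive in a neighborhood of the ball $|z|\le R$, so the log-concave version agrees with it there. ∎

## 5 ESTIMATION PROCEDURE

Call a positive number *moderate* if it and its reciprocal are at most $2^{\mathrm{poly}(s)}$, for a fixed polynomial known to the procedure. A quantity is computable *to any precision* if error $2^{-B}$ can be achieved in time polynomial in $B$ and the length of the data.

### 5.1 MODELS AS VECTORS

Scale each premise so that the absolute values of its entries sum to at most one. Introduce a slack variable for each premise, and let $J=\Omega\cup\{1,\dots,m\}$. In $\mathbb R^{m+1}$, with unit vectors $e_0,\dots,e_m$, put
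$$v_\omega=T\varphi(\omega)=\big(1,\langle c_1,\varphi(\omega)\rangle,\dots,\langle c_m,\varphi(\omega)\rangle\big),\qquad v_i=e_i,\qquad b=e_0.$$
Here $T$ is linear because $t$ is a feature. Let
$$P=\Big\{x\in\mathbb R^J:\ x\ge0,\ \sum_jx_jv_j=b\Big\}.$$
Then $P\subseteq[0,1]^J$, and deleting the slack coordinates is an affine bijection from $P$ to $\mathcal M(\mathcal A)$.

Suppose that $P$ is not empty. Let $S$ be the set of coordinates that do not vanish identically on $P$, and regard $P$ as a subset of $\mathbb R^S$. Let $W$ be the span of the $v_j$ with $j\in S$. Define $F:\mathbb R^S\to W$ by $Fx=\sum_jx_jv_j$. Since $P$ has a point whose coordinates are all positive, it has nonempty interior in $\{Fx=b\}$. Its *normalized volume* is
$$V(\mathcal A)=F_*\mathbf 1_{\{x\ge0\}}(b)>0 .$$

An *explicit convex body* is one given by rational linear and convex quadratic inequalities, together with a ball inside it and a ball containing it.

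**Theorem 10 (Compression)** *Suppose that $\mathcal M(\mathcal A)$ is not empty. With a counting oracle, in deterministic time polynomial in $s$ and $1/\eta$, one can construct an explicit convex body $K$, a rational number $\kappa$, and a rational affine map $\Lambda$ such that:*

**(a)** $|\log V(\mathcal A)-\kappa-\log\operatorname{vol}K|\le\eta$.

**(b)** *The image under $\Lambda$ of the uniform distribution on $K$ is within total variation distance $\eta$ of the distribution of $\Pi(\Phi)$.*

In particular, $K$ has polynomial dimension. The proof occupies Sections 5.2–5.5, where a counting oracle is assumed throughout.

### 5.2 USING THE ORACLE

A *prefix* is an assignment of truth values to an initial segment of the primitive propositions.

**Lemma 11** *The following can be done in polynomial time.*

**(a)** *Decide whether $P$ is empty. If it is not, find a rational $y^\circ$ such that $\langle y^\circ,v_j\rangle=0$ for $j\in S$ and $\langle y^\circ,v_j\rangle\ge1$ for $j\notin S$.*

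**(b)** *Given a rational $y$, minimize $\langle y,v_j\rangle$ over $j\in S$.*

**(c)** *Given a rational $y$ for which all $p_j=1/\langle y,v_j\rangle$, $j\in S$, are moderate, compute*
$$\sum_\omega g(p_\omega)\,\varphi(\omega)\varphi(\omega)^{\mathsf T}$$
*to any precision. The sum is over the atoms in $S$ with any given prefix, and $g(p)$ is any of $1$, $p$, $p^2$, $\log p$. For $g=1$, no $y$ is needed and the result can be found exactly.*

*Proof.* Let $\theta$ be an integer vector. Call the oracle with weights $4(r+2)\theta$, divide the answer by $4(r+2)$, and round. The result is the exact maximum of $\langle\theta,\varphi(\omega)\rangle$ over $\omega\models\chi$. Fixing the primitive propositions one at a time finds a maximizing atom. Hence any rational linear function of $v_j$ can be optimized over $j\in J$.

(a) It follows that the cone
$$Q=\{y:\langle y,v_j\rangle\ge0\text{ for all }j\in J\}$$
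has a polynomial-time separation procedure. Its defining inequalities have polynomial length. For polyhedra with these two properties, the ellipsoid method optimizes linear functions and finds relative interior points in polynomial time (Grötschel, Lovász & Schrijver, 1988, Chapter 6).

By Farkas' lemma, $P$ is empty if and only if $\langle y,b\rangle<0$ for some $y\in Q$. Otherwise, let $y^\circ$ be a relative interior point of $Q_0=\{y\in Q:\langle y,b\rangle=0\}$. For $x\in P$ one has $\sum_jx_j\langle y^\circ,v_j\rangle=0$, so $\langle y^\circ,v_j\rangle=0$ on $S$. For $j\notin S$, linear programming duality applied to $\max_Px_j=0$ gives some $y\in Q_0$ with $\langle y,v_j\rangle>0$. The same then holds for $y^\circ$. Clearing denominators completes (a).

(b) Minimize over $J$ after adding a sufficiently large multiple of $y^\circ$ to $y$.

(c) Let $h=1/B$ and $\lambda_k=e^{kh}$. For $x>0$, Poisson summation gives
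$$\sum_{k\in\mathbb Z}h\lambda_kx\,e^{-\lambda_kx}=\sum_{l\in\mathbb Z}\Gamma(1+2\pi il/h)\,x^{-2\pi il/h}.$$
Since $|\Gamma(1+iu)|^2=\pi u/\sinh\pi u$, the right side is $1+O(2^{-B})$. For $2^{-B}\le x\le2^B$, the terms on the left with $|k|>2B^2$ total $O(2^{-B})$. So on this interval $1/x$ is approximated, with relative error $O(2^{-B})$, by a sum of $O(B^2)$ exponentials. Their parameters may be rounded to polynomial length. Squaring gives an approximation to $1/x^2$, and integrating gives one to $\log x$.

It remains to sum $\exp(-\lambda\langle y,v_\omega\rangle)$, with $\lambda\ge0$, over the atoms of $S$ that have a given prefix and satisfy two given features. Call the oracle with the exponent
$$-\lambda\langle y,v_\omega\rangle-\lambda'\langle y^\circ,v_\omega\rangle,$$
which is linear in $\varphi(\omega)$. A number $\lambda'$ of polynomial length makes the contribution from outside $S$ as small as required. For $g=1$ the entries are integers, so rounding gives them exactly. ∎

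Because $t$ is a feature, the matrices in (c) contain the sums $\sum g(p_\omega)\varphi(\omega)$ and $\sum g(p_\omega)$. The case $g=1$ determines $W$ exactly.

### 5.3 CENTERING

**Lemma 12** *There is a moderate $\Delta$ such that, in time polynomial in $s$ and $B$, one can find a rational $y\in W$ for which the numbers $p_j=1/\langle y,v_j\rangle$, $j\in S$, lie in $[1/(2\Delta),2]$ and*
$$\Big|b-\sum_{j\in S}p_jv_j\Big|\le2^{-B}. \tag{3}$$

*Proof.* Let $p^*$ maximize $\sum_{j\in S}\log x_j$ on $P$. By Lagrange multipliers, $1/p_j^*=\langle y^*,v_j\rangle$ for some $y^*\in W$. Every $x\in P$ satisfies
$$\sum_jx_j/p^*_j=\langle y^*,b\rangle=|S|,$$
so $p^*_j\ge\max_Px_j/|S|$. This maximum is attained at a vertex. The nonzero coordinates of a vertex solve a nonsingular system of at most $m+1$ equations, so they are moderate by Cramer's rule. Thus $1/\Delta\le p_j^*\le1$ for a moderate $\Delta$.

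Consider
$$Y=\{y\in W:\ \tfrac12\le\langle y,v_j\rangle\le2\Delta\text{ for all }j\in S\}.$$
This set contains a ball of moderate radius about $y^*$. It also lies in a ball of moderate radius about the origin, because the $v_j$ include a basis of $W$. By Lemma 11(b), any $y\in W\setminus Y$ can be separated from $Y$.

For $y\in Y$, the residual $g=b-\sum_jp_jv_j=\sum_j(p_j^*-p_j)v_j$ is computable to any precision. By the Cauchy–Schwarz inequality,
$$\langle g,y-y^*\rangle=\sum_j\frac{(p_j-p_j^*)^2}{p_jp_j^*}\ge\frac{|g|^2}{2\sum_j|v_j|^2}.$$
So a sufficiently precise value of $g$ either certifies Eq. 3 or separates $y$ from a fixed ball of radius $2^{-\mathrm{poly}(s,B)}$ about $y^*$.

Run the ellipsoid method with these cuts. Every ellipsoid contains that ball, so Eq. 3 is certified within polynomially many steps. ∎

### 5.4 HEAVY AND LIGHT ATOMS

Fix $y$ as in Lemma 12. For a set $L$ of atoms in $S$, let $E$ be the span of the vectors $\varphi(\omega)$, $\omega\in L$. Let
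$$\Sigma_L=\sum_{\omega\in L}p_\omega^2\,\varphi(\omega)\varphi(\omega)^{\mathsf T},$$
regarded as an operator on $E$. The *leverage* of $\omega\in L$ is
$$p_\omega^2\,\langle\varphi(\omega),\Sigma_L^{-1}\varphi(\omega)\rangle .$$
The leverages sum to $\dim E\le n$.

The eigenvalues of $\Sigma_L$ are moderate, uniformly in $L$ and $y$. To see this, drop the moderate factors $p_\omega^2$. What remains is a positive semidefinite integer matrix with entries at most $2^r$, and the product of its nonzero eigenvalues is a positive integer. After clearing denominators, the same argument applies to $\sum_{j\in S}p_j^2v_jv_j^{\mathsf T}$ on $W$.

**Lemma 13** *Given an integer $R\ge2$, one can list a set $H\subseteq S$ that contains all slack indices in $S$, such that every atom of $L=S\setminus H$ has leverage at most $R^{-8}$. The time is polynomial in $s$, $R$ and the length of $y$.*

*Proof.* Put $\tau=R^{-8}$, and begin with only the slack indices in $H$. At any stage, apply Lemma 11(c) and subtract the contributions of the atoms in $H$. This gives $E$ exactly. It also gives, to any precision, the total leverage of the atoms of $L$ having any given prefix.

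Search the tree of prefixes breadth first, computing these totals with error at most $\tau/4$. Retain a prefix when its computed total is at least $3\tau/4$. At most $2n/\tau$ prefixes of each length are retained. If no complete atom is retained, all leverages are at most $\tau$, and the procedure stops. Otherwise it has found an atom with leverage $\lambda\ge\tau/2$. Move that atom to $H$ and repeat.

A move either reduces $\dim E$ or multiplies $\det\Sigma_L$ by $1-\lambda$. The former happens at most $n$ times. Since the determinant is always moderate, the latter happens at most $\mathrm{poly}(s)/\tau$ times in succession. ∎

### 5.5 PROOF OF THE COMPRESSION THEOREM

Put $N=n+m+1$ and $R=\lceil C_1N^3/\eta\rceil$, where $C_1$ is a sufficiently large absolute constant. Apply Lemma 12 with $B$ a sufficiently large polynomial in $s$. Then apply Lemma 13.

*Step 1: an exact representation.* The independent variables $p_jG_j$, $j\in S$, have joint density
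$$h_0(x)=\exp(-\langle y,Fx\rangle)\prod_{j\in S}p_j^{-1}\qquad(x\ge0),$$
which is constant on $P$. Factor $F=F_2F_1$ through $\mathbb R^H\times E$ by the surjections
$$F_1x=\Big(x_H,\ \sum_{\omega\in L}x_\omega\varphi(\omega)\Big),\qquad F_2(x_H,z)=\sum_{j\in H}x_jv_j+Tz .$$
The density $h=(F_1)_*h_0$ is log-concave. For $x_H\ge0$ it equals
$$h(x_H,z)=f_L(z)\prod_{j\in H}p_j^{-1}e^{-x_j/p_j},$$
where $f_L$ is the density of $\sum_{\omega\in L}p_\omega G_\omega\varphi(\omega)$. If $L$ is empty, the factors involving $z$ are omitted here and below.

Let $\mathcal F$ be the affine space $\{\xi:F_2\xi=b\}$. By Tonelli's theorem, $F_1$ carries the uniform distribution on $P$ to the distribution $\nu$ with density proportional to $h$ on $\mathcal F$. Moreover, $F_*h_0=(F_2)_*h$ gives
$$V(\mathcal A)=e^{\langle y,b\rangle}\Big(\prod_{j\in S}p_j\Big)\det(F_2F_2^{\mathsf T})^{-1/2}\int_{\mathcal F}h . \tag{4}$$
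The linear map
$$\Lambda(x_H,z)=\sum_{\omega\in H\cap\Omega}x_\omega\varphi(\omega)+z$$
carries $\nu$ exactly to the distribution of $\Pi(\Phi)$.

*Step 2: truncation.* Let
$$\mu=\sum_{\omega\in L}p_\omega\varphi(\omega),\qquad q(z)=\langle z-\mu,\Sigma_L^{-1}(z-\mu)\rangle .$$
The space $E$ is known exactly, and the eigenvalues of $\Sigma_L$ are moderate. So Lemma 11(c) yields a nonnegative convex quadratic $\tilde q$ on $E$, with rational coefficients, such that $|\tilde q-q|\le R^{-3}(1+q)$ everywhere. Define
$$K_0=\{(x_H,z)\in\mathcal F:\ 0\le x_j\le Rp_j\text{ for }j\in H,\ \ \tilde q(z)\le R^2/2\}.$$
The last condition is implied by $q\le R^2/4$. In turn it implies $q\le R^2$ and $|\tilde q-q|\le2/R$.

Under $h$, the vector $F_2\xi$ has mean $\sum_jp_jv_j$ and covariance $\sum_jp_j^2v_jv_j^{\mathsf T}$, whose eigenvalues on $W$ are moderate. By Eq. 3 and the choice of $B$, Lemma 8 applies. Use it with $u=R/(2\sqrt N)$ for each coordinate $x_j$, $j\in H$, and for each coordinate of $\Sigma_L^{-1/2}z$ in an orthonormal basis of $E$. There are at most $e^N$ such coordinates. If each lies within $u$ standard deviations of its mean, then $x_j\le Rp_j$ and $q\le R^2/4$. Hence
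$$\nu(K_0)\ge1-\exp\big(N+C_0N^2-R/(2\sqrt N)\big)\ge1-\eta/100. \tag{5}$$

*Step 3: the convex body.* On $K_0$, define the convex function
$$U(x_H,z)=\sum_{j\in H}x_j/p_j+\tilde q(z)/2.$$
It takes values between $0$ and $U_0=R(|H|+R)$. Let $M=RU_0^2$. Then $(1-U/M)^M=(1+O(1/R))e^{-U}$.

The vectors $\Sigma_L^{-1/2}p_\omega\varphi(\omega)$, $\omega\in L$, satisfy the hypotheses of Lemma 9, because their squared lengths are the leverages. Consequently, uniformly on $K_0$,
$$h=\big(1+O(N/R)\big)\Big(\prod_{j\in H}p_j^{-1}\Big)\det(2\pi\Sigma_L)^{-1/2}\,(1-U/M)^M. \tag{6}$$
Now let
$$K=\big\{(\xi,w)\in K_0\times\mathbb R^M:\ 0\le w_i\le1-U(\xi)/M\text{ for all }i\big\}.$$
This set is convex, and its section above $\xi$ has volume $(1-U(\xi)/M)^M$. Extend $\Lambda$ by ignoring $w$. Then Eqs. 5 and 6 give assertion (b). Together with Eq. 4, they show that $\log V(\mathcal A)$ is within $\eta/2$ of
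$$\langle y,b\rangle+\sum_{\omega\in L}\log p_\omega-\tfrac12\log\det(2\pi\Sigma_L)-\tfrac12\log\det(F_2F_2^{\mathsf T})+\log\operatorname{vol}K.$$
Every term but the last is computable to any precision. This gives assertion (a).

*Step 4: explicitness.* Let $\bar\xi=(p_H,\mu)$. There is a moderate $\rho$ such that every point of $\mathcal F$ within $\rho$ of $\bar\xi$ belongs to $K_0$. By Eq. 3, $|F_2\bar\xi-b|\le2^{-B}$. A basis of $W$ chosen among the $v_j$ gives a right inverse of $F_2$ with norm at most $2^{\mathrm{poly}(s)}$. Neither this bound nor $\rho$ depends on $B$. So $B$ may be chosen to make $\mathcal F$ pass within $\rho/4$ of $\bar\xi$.

Project a close rational approximation of $\bar\xi$ onto $\mathcal F$. The result is the center of a ball of radius $\rho/2$ in $K_0$. Since $K\supseteq K_0\times[0,1/2]^M$, this provides a ball inside $K$. The defining inequalities provide a containing ball. Finally, choose rational affine coordinates on $\mathcal F$, adjust the two radii accordingly, and absorb the Jacobian into $\kappa$. ∎

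### 5.6 PROOF OF THE MAIN THEOREM

Lemma 11(a) decides whether $\mathcal M(\mathcal A)$ is empty. Suppose that it is not. Scale $c$ as the premises were scaled, and let
$$\ell(x)=\sum_\omega x_\omega\langle c,\varphi(\omega)\rangle .$$
Append $c$ to the premises. Then $\ell$ takes a negative value on $P$ exactly when the new polytope is nonempty and its new slack coordinate does not vanish identically. Lemma 11(a) decides this. Appending $-c$ likewise decides whether $\ell$ takes a positive value.

If $\ell$ takes no positive value, the trustworthiness is one. If it takes positive values but no negative value, the trustworthiness is zero.

Suppose that $\ell$ takes both signs, so that $\{\ell=0\}$ has probability zero. After $c$ is appended, the nonvanishing coordinates are those of $S$ and the new slack $u$. The map $F$ is replaced by $(x,u)\mapsto(Fx,\ell(x)+u)$. The shear $(x,u)\mapsto(x,\ell(x)+u)$ preserves volume, and therefore
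$$V(\mathcal A\cup\{c\})=F_*\mathbf 1_{\{x\ge0,\ \ell(x)\le0\}}(b).$$
So the trustworthiness is $V(\mathcal A\cup\{c\})/V(\mathcal A)$. Similarly, the risk is $V(\mathcal A\cup\{-c\})/V(\mathcal A)$. Theorem 10, with $\eta/10$ in place of $\eta$, reduces the problem to estimating the volumes of three explicit convex bodies.

Dyer, Frieze and Kannan (1991) proved that the volume of a convex body, given by a membership test with an inner and an outer ball, can be estimated with relative error $\eta$ in randomized time polynomial in the length of the description and $1/\eta$. This proves (a).

For (b), suppose that a body of dimension $k$ contains a ball of radius $\rho$. Count its points on a grid of mesh $h$, using the #SAT oracle. The union of the corresponding grid cubes lies between the dilations of the body, about the center of that ball, by the factors $1\pm h\sqrt k/\rho$. A mesh of polynomial length therefore gives the required accuracy. Proposition 4(a) supplies the counting oracle. ∎

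## 6 COUNTING BY ESTIMATION

Could estimation be easy for some feature lists for which counting is hard? The next theorem rules this out.

**Theorem 14** *Suppose that a procedure gives $1$-estimates of trustworthiness, with no premises, for every constraint over every list obtained from $\Phi$ by adding new primitive propositions. Then a counting oracle for $\Phi$ can be implemented in polynomial time using this procedure.*

*Proof.* Call a function $E(\omega)=\langle\theta,\varphi(\omega)\rangle$ with rational $\theta$ a *score*. For an integer score and a half-integer $a$, the constraint $\sum_\omega\pi(\omega)E(\omega)\le a$ has positive trustworthiness exactly when $\min E<a$. Binary search therefore finds the minimum of any score. Appending the truth values of the primitive propositions as low-order bits of the score finds a minimizing atom.

The number of conjuncts of $\chi$ violated by an atom is a score. So the satisfiability of $\chi$ can be decided, and the restriction to $\chi$ can be replaced by a large penalty. It remains to compute
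$$Z=\sum_\omega e^{-E(\omega)}\in[1,2^r]$$
to any precision, for a score with $\min E=E(\omega_0)=0$.

Add primitive propositions $\sigma_0,\dots,\sigma_k$. Let $\omega_0'$ be the extension of $\omega_0$ that makes them all false. For rational $\lambda\ge1$ and $a=2^{-r-k}/(r+k)$, consider the score
$$E'=E+\lambda\sigma_0+aD,$$
where $D$ is the Hamming distance from $\omega_0'$ in the coordinates other than $\sigma_0$. This score is zero at $\omega_0'$ and at least $a$ elsewhere. The constraint $\sum_{\omega'}\pi(\omega')E'(\omega')\le a$ thus cuts a simplex from one corner of the simplex of models. Its trustworthiness is
$$\prod_{\omega'\ne\omega_0'}\frac{a}{E'(\omega')}.$$
Up to a term independent of $\lambda$ and an error of at most one, the negative logarithm of this product is $2^k\Psi(\lambda)$, where
$$\Psi(\lambda)=\sum_{\omega\in\Omega}\log(\lambda+E(\omega)).$$
Taking $k$ large gives differences of values of $\Psi$ to any precision. Since $|\Psi^{(j+1)}|\le j!\,2^r$ on $[1,\infty)$, finite differences give $\Psi^{(j)}(1)$ to any precision, in time polynomial also in $j$. Hence they give the sums $\sum_\omega(1+E(\omega))^{-j}$.

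It now suffices to approximate $e^{-x}$ uniformly on $[0,\infty)$ by a polynomial in $u=1/(1+x)$. The function $e^{-x}=\exp(1-1/u)$ has modulus at most $e^{1/2}$ on the disc $|1-u|<1$. So its Taylor coefficients in powers of $1-u$, which are rational, have modulus at most $2$. Let $A(u)$ be the sum of the first $N=100B^2$ terms. On $(0,1]$,
$$|A(u)|\le2N,\qquad|A(u)-e^{-x}|\le2(1-u)^N/u .$$
Let $C(u)$ be the probability that a binomial variable with parameters $N$ and $u$ is at least $N/(2B)$. This is a polynomial with values in $[0,1]$. Chernoff's bounds give $C\ge1-e^{-8B}$ for $u\ge1/B$, and $C\le e^{-8B}$ for $u\le1/(4B)$.

Also, $e^{-x}\le e^{1-B}$ for $u\le1/B$, and $|A-e^{-x}|\le8Be^{-25B}$ for $u\ge1/(4B)$. Together these bounds give $|AC-e^{-x}|=O(e^{-B})$ throughout. The degree and the coefficient lengths of $AC$ are polynomial in $B$. ∎

**Corollary 15** *Let a class of feature lists be closed under adding new primitive propositions. Trustworthiness, for arbitrary constraints over these lists, has $\eta$-estimates in randomized time polynomial in $s$ and $1/\eta$ if and only if their counting oracles can be implemented in randomized polynomial time.*

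*Proof.* Combine Theorems 5 and 14. Repeat each randomized call and take the median to make its failure probability negligible. ∎

## 7 RELATION TO SYSTEM-$Z^+$

A *depth function* assigns each atom a nonnegative integer or $\infty$. The depth of a property is the least depth of its atoms. A depth function $d$ satisfies $\alpha\Rightarrow^k\beta$ if
$$d(\alpha\wedge\neg\beta)\ge d(\alpha)+k.$$
There is a least depth function satisfying any given premises, and a conclusion is entailed in probability exactly when this function satisfies it. Apart from degenerate cases, these are the conclusions of System-$Z^+$ (Bamber, 1996, Proposition 21 and Theorems 27–28).

### 7.1 VERY SMALL THRESHOLDS

Bamber's asymptotic guarantee has the following explicit form, in which $\delta^\infty=0$.

**Theorem 16** *Suppose that $\{\alpha_i\Rightarrow^{k_i}\beta_i:i\le m\}$ entails $\gamma\Rightarrow^j\zeta$ in probability. Let $0<\delta<1$ and $m\delta\le1/2$. Suppose that the premises $\alpha_i\Rightarrow_{\delta^{k_i}}\beta_i$ have a model, and let $\Pi$ be uniform on their models. Then, for every $\eta\in(0,1)$,*
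$$\Pr\big[\,1-\Pi(\zeta|\gamma)\le2^{r+1}6^m\delta^j/\eta\,\big]\ge1-\eta .$$

*Proof.* Let $d$ be the least depth function and put $d_i=d(\alpha_i)$. For finite $D$, let $\xi_D$ be the set of atoms of depth at least $D$. If $D\ge1$, every atom of $\xi_D$ is an exception to some premise with $d_i+k_i\ge D$. Otherwise its depth could be lowered to $D-1$. Hence every model $\pi$ of the premises satisfies
$$\pi(\xi_D)\le\sum_{i:\,d_i+k_i\ge D}\delta^{k_i}\pi(\alpha_i).$$
The terms with $d_i\ge D$ total at most $m\delta\,\pi(\xi_D)\le\pi(\xi_D)/2$. So $a_D=\pi(\xi_D)/\delta^D$ satisfies
$$a_0=1,\qquad a_D\le2\sum_{i:\,d_i<D}a_{d_i}.$$
By induction, $a_D\le3^{\#\{i:\,d_i<D\}}$. Therefore every property $\rho$ satisfies
$$\pi(\rho)\le3^m\delta^{d(\rho)}, \tag{7}$$
where the case of infinite depth follows by letting $D\to\infty$. This proves the theorem if $d(\gamma)=\infty$.

Otherwise, list $\gamma$ and the antecedents of finite depth as $\rho_0,\rho_1,\dots$, in order of nondecreasing depth. For each $l$, place weight $2^{-l}\delta^{d(\rho_l)}$ on an atom of least depth in $\rho_l$. If $\alpha_i=\rho_l$, the exceptions to premise $i$ have depth at least $d_i+k_i$. They receive weight only from later members of the list, and at most $2^{-l}\delta^{d_i+k_i}$ in total. Antecedents of infinite depth receive no weight. Normalizing thus gives a model $\pi^*$ of the premises with
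$$\pi^*(\gamma)\ge2^{-m-1}\delta^{d(\gamma)}.$$

Put $u=\eta2^{-r}$. The set $u\pi^*+(1-u)\mathcal M(\mathcal A)$ lies in $\mathcal M(\mathcal A)$ and has probability at least $(1-u)^{2^r}\ge1-\eta$. On this set, $\Pi(\gamma)\ge u\pi^*(\gamma)$. Combine this with Eq. 7 for $\gamma\wedge\neg\zeta$. ∎

### 7.2 LARGER THRESHOLDS

Theorem 14 relied on extremely small probabilities. The next theorem shows that counting is needed even for a crude verdict on two ordinary generalizations.

**Theorem 17** *There is an absolute constant $C_2$ with the following property. Let $\chi$ be a formula in $\ell\ge1$ variables, let $\delta,\varepsilon\in(0,1/2)$ be rational, and let*
$$r\ge\log_2(1/\delta)+2\ell+C_2\log(1/\varepsilon).$$
*In time polynomial in $r$ and the input length, one can construct premises $\alpha_1\Rightarrow_\delta\beta_1$ and $\alpha_2\Rightarrow_\delta\beta_2$, and properties $\gamma$ and $\zeta$, on $r$ primitive propositions, such that:*

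**(a)** *$\{\alpha_1\Rightarrow^1\beta_1,\ \alpha_2\Rightarrow^1\beta_2\}$ is consistent and entails $\gamma\Rightarrow^1\zeta$ in probability.*

**(b)** *If more than half of the assignments satisfy $\chi$, then $\Pr[\Pi(\zeta|\gamma)\ge1-\varepsilon]\ge1-\varepsilon$.*

**(c)** *Otherwise, $\Pr[\Pi(\zeta|\gamma)\le\varepsilon]\ge1-\varepsilon$.*

*Proof.* Let $g$ be the least power of two exceeding $C/\varepsilon$, where $C$ is a sufficiently large absolute constant. Put
$$\theta=\delta/(1-\delta)<1,\qquad\sigma=2^{\ell+1}g^5,\qquad Q=g^5\sigma,\qquad N=g^4\sigma .$$
Thus $\sigma^2=2^{\ell+1}Q$. Let $a$ be the number of assignments satisfying $\chi$. Take disjoint properties $\rho_1,\dots,\rho_6$ whose numbers of atoms are, respectively,
$$1,\quad1,\quad N,\quad(2a+2^\ell-1)Q,\quad\lceil\sigma^2/\theta\rceil,\quad g^2\sigma .$$
These have short formulas. A set of $2aQ$ atoms is described by $\chi$ with $\log_2(2Q)$ free variables. The other sets needed are initial segments of the binary order. Three further variables keep the sets disjoint, and the bound on $r$ leaves enough room.

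The premises are
$$(\rho_1\vee\rho_2\vee\rho_3)\Rightarrow_\delta\neg\rho_3,\qquad(\rho_1\vee\rho_4\vee\rho_5)\Rightarrow_\delta\rho_5 .$$
Let $\gamma=\rho_1\vee\rho_6$ and $\zeta=\rho_6$. The least depth function is $1$ on the atoms of $\rho_1\vee\rho_3\vee\rho_4$ and $0$ elsewhere. This proves (a).

Let $X_i=\sum_{\omega\models\rho_i}G_\omega$. Normalizing $(G_\omega)$ gives a uniform point of the simplex. So $\Pi$ is obtained by conditioning on the events
$$\mathcal E_1:\ X_3\le\theta(X_1+X_2),\qquad\mathcal E_2:\ X_1\le Y,\quad\text{where }Y=\theta X_5-X_4,$$
whose intersection has positive probability. Also $\Pi(\zeta|\gamma)=X_6/(X_1+X_6)$.

The conditioning does not affect $X_6$. It lies between $g^2\sigma/2$ and $2g^2\sigma$ with probability $1-O(1/g)$. The variable $Y$ is log-concave, is independent of $(X_1,X_2,X_3)$, and has variance at most $4\sigma^2$. Given $\mathcal E_1$ and the sum $X_1+X_2$, the variable $X_1$ is uniform between zero and that sum. In particular, the density of $X_1$ given $\mathcal E_1$ is nonincreasing.

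(b) Here $\rho_4$ has at least $\sigma^2+Q$ atoms, so $EY\le1-Q\le-4\sigma$. The function $h(u)=\Pr[Y\ge u]$ is log-concave. By Chebyshev's inequality,
$$h(EY-4\sigma)\ge3/4,\qquad h(EY+4\sigma)\le1/4.$$
Hence $-\log h$ has slope at least $1/(8\sigma)$ on $[0,\infty)$. Conditioning further on $\mathcal E_2$ multiplies the density of $X_1$ by $h$, up to normalization. So $X_1$ is then stochastically dominated by an exponential variable of mean $8\sigma$. With probability $1-O(1/g)$, it follows that $X_1\le g\sigma$ and $X_1/X_6\le2/g$.

(c) Here $\rho_4$ has at most $\sigma^2-Q$ atoms, so $EY\ge Q$. Given $\mathcal E_1$, the pair $(u,w)=(X_3/\theta,\ X_1+X_2-X_3/\theta)$ has density proportional to
$$u^{N-1}e^{-(1+\theta)u}(u+w)e^{-w}\qquad(u,w>0).$$
This is a mixture of two products of gamma densities. In each, $u+w$ has mean between $N/2$ and $N+2$ and variance at most $N+2$. Hence, given $\mathcal E_1$, with probability $1-O(1/g)$,
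$$N/(4g)\le X_1\le2N\le Q/2\le Y.$$
So $\mathcal E_2$ has conditional probability $1-O(1/g)$, and conditioning on it changes probabilities by only $O(1/g)$. With probability $1-O(1/g)$, it follows that $X_6/X_1\le8/g$. ∎

**Corollary 18** *Fix a rational $\delta\in(0,1/2)$. Given two premises and a conclusion, all with threshold $\delta$, it is PP-hard to distinguish trustworthiness at least $1-\delta$ from trustworthiness at most $\delta$. This holds even when the conclusion is entailed in probability. The problem is equivalent to #SAT under polynomial-time Turing reductions.*

*Proof.* Take $\varepsilon=\delta$ in Theorem 17. Majority satisfiability is PP-complete, and $\mathrm P^{\mathrm{PP}}=\mathrm P^{\#\mathrm P}$. The reverse reduction is Theorem 5(b). ∎

System-$Z^+$ uses only polynomially many satisfiability tests. By Toda's (1991) theorem, no procedure of that kind can make this distinction unless the polynomial hierarchy collapses.

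Theorems 16 and 17 also locate the point at which the limit becomes reliable. Fix $m\ge2$. If $\delta$ is a sufficiently small constant multiple of $2^{-r}$, each conclusion entailed in probability has exception rate at most $0.01$, with probability at least $0.99$. If $\delta$ is a sufficiently large constant multiple of $2^{-r}$, and $r$ is large, some such conclusion has exception rate at least $0.99$, with probability at least $0.99$.

### 7.3 EARLIER WORK AND WHAT IS NEW

The limiting theory was developed further by Bamber (2000) and by Bamber, Goodman and Nguyen (2005). Schurz and Thorn (2012) studied default inference at finite thresholds by simulation. The mean of $\Pi$ is the centre-of-mass inference process of Paris (1994). Theorem 5 approximates its value on any feature within additive error $\eta$, by integrating the distribution function. Apparently no general method was previously known for these quantities that avoided the exponential dimension.

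Several ingredients come from elsewhere.

- Georgakopoulos, Kavvadias and Papadimitriou (1988) applied the ellipsoid method to probabilistic satisfiability. Singh and Vishnoi (2014) used it to relate maximum entropy to counting.
- The representation by conditioned exponential variables is due to Barvinok and Hartigan (2010). They obtained a Gaussian formula for volumes when no coordinate has much influence, and Lemma 9 is an estimate of the same type. Without such a hypothesis, Barvinok and Rudelson (2024) estimate volumes within a factor exponential in the number of equations.
- The repeated removal of influential points follows Dunagan and Vempala (2004).
- The approximation of $1/x$ by exponential sums is treated by Beylkin and Monzón (2010). Sachdeva and Vishnoi (2014) describe the algorithmic use of such approximations in both directions.

What is new is the compression of the polytope of models, for arbitrary rational linear premises, to a convex body of polynomial dimension. This yields the equivalence between estimating trustworthiness and weighted model counting. Theorems 16 and 17 then determine how small the thresholds must be before the depth procedure can be relied upon instead.

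Two limitations should be noted. The results concern the uniform prior on a given language, and at fixed thresholds the answer can depend on both. Also, the polynomial in Theorem 5 has high degree, so the procedure is not offered as a practical one.
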